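# Selecting Diverse Committees from Marginals Alone: Tight Bounds for Non-Adaptive Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A citizens' assembly can be recruited online by accepting each volunteer with a probability determined by their features. Do, Atif, Lang and Usunier compute the best such policy from the joint distribution of the features, but published statistics often give only marginals. We determine how far their assumption can be weakened. Suppose that the exact $k$-way marginals are known, and that a fully informed organiser could meet the targets in expectation while accepting a fraction $g\le 1/2$ of the volunteers. If a fraction $0<r\le g$ must be accepted, then the smallest representation bias that such a policy can guarantee, for an arbitrary number of features, is
$$\Theta\left(\min\left\{1,\ \frac{\log^2(1/g)}{k\,\min\{k,\log(1/r)\}}\right\}\right).$$
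The lower bound extends to strategies that remember their past decisions, but not the features of past volunteers. For $g=r=1/2$, the optimal bias is asymptotic to $\beta/k$, where $\beta\approx0.2802$ is Bernstein's constant.

## 1 Introduction

The organiser of a citizens' assembly wants each gender, age group and region to hold a prescribed share of the seats. Volunteers rarely arrive in these proportions, so some must be turned down, and every additional contact has a cost.

Do et al. [2021] model this task as an online problem. Their non-adaptive strategy, CMDP, fixes an acceptance probability for each feature vector. It fills $K$ seats after $K/g^*$ contacts on average, where $g^*$ is the largest selection rate compatible with the targets, and its representation loss decreases as $1/\sqrt K$. Recruiters can apply it in parallel, without exchanging any personal data.

This strategy needs the joint distribution of all features among volunteers. Such information is hard to obtain. The Brexit assembly report used by Do et al. yields only one-way marginals, which they multiply together for their main experiments. More detailed statistics would provide cross-tabulations of pairs or triples of features. We ask what can be guaranteed from cross-tabulations of order $k$, with no assumption on higher-order dependence.

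We measure a policy by its *bias*, the part of the loss that remains as $K$ grows. In the worst case over instances with $g^*\ge g$, for any $g\le1/2$, we determine the optimal bias at every selection rate $r\le g$, up to absolute constants. For fixed $g$, the answer has three consequences.

- Bias $O(1/k)$ is achievable with no increase in the expected number of contacts, however many features there are.
- Bias $\Omega(1/k)$ is unavoidable with a constant number of contacts per seat. This already holds for $O(k)$ binary features with parity targets.
- Further contacts help very slowly. The bias falls to order $1/k^2$ only with $e^{\Omega(k)}$ contacts per seat, and never falls below that order.

For a committee of size $K$, tables of order $O(\sqrt K)$ therefore preserve the guarantees of CMDP up to a constant factor in the loss. Order $\Omega(\sqrt{K/\log K})$ is necessary. All our lower bounds concern strategies that do not use the features of earlier volunteers. They do not apply to the greedy and learning strategies of Do et al.

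Section 2 reviews earlier work and Section 3 gives the model. Sections 4 and 5 contain the upper and lower bounds, and Section 6 gives two exact asymptotic constants. Proofs are in the appendix.

## 2 Related work

**Diverse committees and sortition.** Lang and Skowron [2018] study multi-attribute representation in a known database. Flanigan et al. [2020] correct self-selection bias offline, using participation probabilities. Our model and benchmark come from Do et al. [2021], where the joint distribution is either given or learnt.

The closest work on the value of marginals is by Hu et al. [2025]. Their recruiter is adaptive, faces adversarial arrivals and knows one-way counts. These counts improve the optimal competitive ratio for a max-min objective from $\Theta(1/d)$ to $\Theta(1/\sqrt d)$. We consider stochastic arrivals, proportional targets and tables of every order, and we know of no earlier bounds for this question.

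**Adaptive selection.** Strategies that track the current imbalance can work without distributional information. Examples are the primal-dual methods of Agrawal and Devanur [2015] and, for symmetric steps, the discarding algorithm of Smirnov and Vershynin [2026]. Our results measure how much prior information is needed to replace this feedback.

**Polynomials and moment matching.** Our upper bound combines linear separation with polynomial approximation, as in the dense model theorem [Gowers, 2010; Reingold et al., 2008]. Amplifying an approximation to a step function follows Diakonikolas et al. [2010].

Distributions with matching moments are a standard source of lower bounds [Linial and Nisan, 1990; Lepski et al., 1999; Bogdanov et al., 2016]. Cai and Low [2011] obtain Bernstein's constant in this way for an estimation problem, and we use one of their lemmas. Interpolation at square integers appears in [Špalek, 2008], and hiding one biased coordinate from a memory-limited observer appears in [Shamir, 2014].

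Matching moments alone does not give our lower bound. A policy sees the whole feature vector, so it can serve two distributions with disjoint supports at once, even if their tables agree. We construct overlapping distributions that each admit a fast unbiased policy, but admit no common one.

## 3 Formal setting

### 3.1 Problem definition

An *instance* consists of a space $\mathcal X=[D_1]\times\dots\times[D_d]$, target probability vectors $\rho^i\in(0,1)^{D_i}$, and a distribution $p>0$ on $\mathcal X$. Let $\bar d=\sum_iD_i$. Candidates $x_t\sim p$ arrive independently, and each is immediately accepted ($a_t=1$) or rejected ($a_t=0$). The process ends at the time $\tau$ of the $K$-th acceptance. Writing $\lambda^i_j(C)$ for the share of members of $C$ with $x^i=j$, the *loss* of the final committee is $\|\lambda(C_\tau)-\rho\|_\infty$.

A stationary *policy* $\pi:\mathcal X\to[0,1]$ accepts $x$ with probability $\pi(x)$. Its *rate* is $\mathbb E_p[\pi]$. When the rate is positive, its *bias* is
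$$\operatorname{bias}(p,\pi)=\max_{i,j}\big|\mathbb P^{p,\pi}[x^i=j\mid a=1]-\rho^i_j\big|.$$
Let $g^*(p)$ be the largest rate of a policy with zero bias, and let $\pi^*$ attain it. This is the policy used by CMDP.

Accepted candidates are i.i.d., so the argument of Do et al. (their Lemma 2 and Proposition 2, by Hoeffding's inequality) gives the following.

**Lemma 1.** *A policy of positive rate has $\mathbb E[\tau]=K/\mathbb E_p[\pi]$. With probability at least $1-\delta$, its loss differs from its bias by at most $\sqrt{\log(2\bar d/\delta)/(2K)}$.*

The *$k$-way marginals* of $p$ are the joint laws of all sets of at most $k$ features. A *$k$-way rule* chooses a policy from $\mathcal X$, $\rho$ and these marginals. For $0<r\le g\le1$, let $B_k(g,r)$ be the infimum of the $\epsilon$ such that some $k$-way rule has rate at least $r$ and bias at most $\epsilon$ on every instance with $g^*(p)\ge g$. The number of features and their domains are unrestricted.

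For $g\le1/2$, we will show that $B_k(g,r)$ is within absolute constant factors of
$$\Phi_k(g,r)=\min\left\{1,\ \frac{\log^2(1/g)}{k\,\min\{k,\log(1/r)\}}\right\}.$$

### 3.2 A first example

From now on, binary features take values in $\{0,1\}$.

**Example 1.** There are three binary features, and each should equal $1$ for a third of the committee. The volunteers follow one of the distributions in Table 1. We allow zero probabilities here for readability.

| | 100 | 010 | 001 | 011 | 101 | 110 |
|---|---|---|---|---|---|---|
| $p_1$ | 1/4 | 1/8 | 1/8 | 1/4 | 1/8 | 1/8 |
| $p_2$ | 1/8 | 1/4 | 1/8 | 1/8 | 1/4 | 1/8 |
| $p_3$ | 1/8 | 1/8 | 1/4 | 1/8 | 1/8 | 1/4 |

*Table 1: Three distributions whose one-way marginals all equal $1/2$.*

An informed organiser accepts mass $1/8$ of each of the first three types, which gives zero bias at rate $3/8$. However, $\sum_ip_i(x)(x^i-\frac12)=0$ for every $x$. Thus, for any policy of positive rate, there is an $i$ such that under $p_i$ at least half of the accepted mass has $x^i=1$. The worst-case bias is at least $1/6$, which is also the bias of accepting everybody.

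## 4 Marginals are known: low-degree CMDP strategy

### 4.1 The strategy

Let $\Pi_k$ be the set of policies that are sums of functions of at most $k-1$ features. Let $y$ range over the indicators $\mathbf 1\{x^i=j\}$ and $\mathbf 1\{x^i\ne j\}$, with respective targets $\rho_y=\rho^i_j$ and $\rho_y=1-\rho^i_j$. Given a tolerance $\epsilon\ge0$, the strategy solves
$$\max_{\pi\in\Pi_k}\ \mathbb E_p[\pi]\qquad\text{subject to}\qquad \mathbb E_p[\pi\,(y-\rho_y-\epsilon)]\le0\quad\text{for all }y.\tag{1}$$

Every expectation in this linear program is determined by the $k$-way marginals, and every nonzero feasible policy has bias at most $\epsilon$. The condition $0\le\pi\le1$ still involves all of $\mathcal X$: our concern is information, not running time.

### 4.2 Theoretical guarantees

The value of (1) can be bounded through a problem in one variable. This is why the number of features plays no role.

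**Lemma 2.** *Let $\kappa,g\in(0,1]$ and $\alpha,b\in\mathbb R$, with $\epsilon:=\alpha+b/(\kappa g)\ge0$. Suppose that for every $c\in(0,1)$ there is a polynomial $q$ of degree less than $k$ such that*
$$0\le q(u)\le1\quad\text{and}\quad u\,q(u)\ge\kappa(u-\alpha)_+-b\qquad\text{for all }u\in[c-1,c].\tag{2}$$
*Then (1) has value at least $\kappa g$ on every instance with $g^*(p)\ge g$.*

Taking for $q$ an approximate step function preserves the whole selection rate.

**Proposition 1.** *There is an absolute constant $C$ such that, if $0<g\le g^*(p)$ and $\epsilon\ge C\log(2/g)/k$, then (1) has value at least $g$.*

With $g=g^*(p)$, the strategy needs no more contacts on average than CMDP. Giving up some of the rate allows a steeper polynomial and a smaller bias.

**Theorem 1.** *For all $k\ge1$ and $0<r\le g\le1/2$, program (1) achieves $B_k(g,r)=O(\Phi_k(g,r))$, with an absolute constant.*

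These results are proved in Appendix A.1.

## 5 The joint distribution is unknown: lower bounds

We now show that no rule does better by more than a constant factor, whether or not it uses low-degree policies.

### 5.1 Hiding one feature

We generalise Example 1. There are $d$ binary features, and $z=\frac1d\sum_ix^i$ is the fraction of ones in $x$. Fix $c\in(0,1)$ and a signed measure $\omega=\omega_+-\omega_-$ on $\{1/d,\dots,(d-1)/d\}$, with $\omega_+\neq0$, such that
$$\sum_z(z-c)\,Q(z)\,\omega(z)=0\qquad\text{for every polynomial $Q$ of degree less than }k.\tag{3}$$
On the support of $\omega$, define
$$(\mu(z),\phi(z))=\begin{cases}\big(\omega(z),\ c\big)&\text{if }\omega(z)>0,\\[2pt] \big(\frac{z-c}{1-z}|\omega(z)|,\ 1\big)&\text{if }\omega(z)<0,\ z\ge c,\\[2pt] \big(\frac{c-z}{z}|\omega(z)|,\ 0\big)&\text{if }\omega(z)<0,\ z<c,\end{cases}$$
and set
$$Z=\sum_z\mu(z),\qquad N=\sum_{z<c}\frac{c\,(c-z)}{z}\,\omega_-(z).$$

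To sample from $p_i$, draw $z$ from $\mu/Z$ and set $x^i=1$ with probability $\phi(z)$. Then place the remaining $dz-x^i$ ones uniformly among the other features.

**Lemma 3.**

1. *The distributions $p_1,\dots,p_d$ have the same $k$-way marginals.*
2. *Every policy satisfies $\frac1d\sum_i\mathbb E_{p_i}[\pi\,(x^i-c)]\ge-N/Z$.*
3. *Let $\nu$ be a nonnegative measure on $\{z\le c\}$ with $\nu(z)\le\frac{1-c}{1-z}\omega_+(z)$, total mass greater than $gZ$, and barycentre $\theta$. If the value $1$ of each feature has target $\theta$, then $g^*(p_i)>g$ for all $i$. Moreover, for $0<r\le g$,*
$$B_k(g,r)\ge c-\theta-\frac{N}{rZ}.\tag{4}$$

An organiser who knows $i$ can correct feature $i$. One who sees only the tables leaves some feature with a share of nearly $c$ or more, when its target is $\theta$.

### 5.2 The optimal trade-off

Appendix A.2 gives an explicit choice of $\omega$, which yields our main result.

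**Theorem 2.** *For all $k\ge1$ and $0<r\le g\le1/2$, we have $B_k(g,r)=\Omega(\Phi_k(g,r))$, with an absolute constant. The bound holds on instances with $d=O(k\min\{k,\log(1/r)\})$ binary features and all targets equal to $1/2$.*

For constant $r$, each table covers a constant fraction of the features, and the bias is still of order $1/k$.

One might hope to escape this bound by changing the policy over time, or by using a different policy for each seat. Call a strategy *forgetful* if its policy at step $t$ depends only on $\mathcal X$, $\rho$, $K$, the $k$-way marginals, a random seed, and the decisions $a_1,\dots,a_{t-1}$.

**Theorem 3.** *Let $k,K\ge1$ and $0<r\le g\le1/2$. There is a family of instances with $d=(kK/r)^{O(1)}$ binary features, targets $1/2$, identical $k$-way marginals and $g^*\ge g$, with the following property. A forgetful strategy with $\mathbb E[\tau]\le K/r$ on all of them has expected loss $\Omega(\Phi_k(g,r))$ on one of them.*

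**Corollary 1.** *Fix $0<r\le g\le1/2$ and let $K\ge2$. Suppose we require $\mathbb E[\tau]\le K/r$ and expected loss $O(\sqrt{\log\bar d/K})$ whenever $g^*\ge g$. Marginals of order $k=\lceil\sqrt{K/\log\bar d}\,\rceil$ suffice for a stationary policy. A forgetful strategy that meets the requirement for every $d$ from $k$-way marginals needs $k=\Omega(\sqrt{K/\log K})$.*

The first claim follows from Proposition 1 by integrating the tail bound in Lemma 1. For the second, we may assume $k\le K$. The instances of Theorem 3 then have $\log\bar d=O(\log K)$ and force expected loss $\Omega(1/k)$.

## 6 Sharp constants

Let $E_m$ be the least uniform error in approximating $|x|$ on $[-1,1]$ by a polynomial of degree at most $m$. Bernstein [1914] proved that $mE_m$ converges. Its limit is $\beta=0.28016\ldots$ [Varga and Carpenter, 1985].

**Theorem 4.**

*(a)* $\displaystyle\lim_{k\to\infty}k\,B_k(\tfrac12,\tfrac12)=\beta$.

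*(b) For every fixed $g\in(0,1)$,* $\displaystyle\lim_{k\to\infty}k^2\inf_{0<r\le g}B_k(g,r)=\operatorname{arcosh}^2(g^{-1/2})$.

Part (a) gives the bias when both the informed and the uninformed organiser may contact two people per seat. Part (b) gives the bias that no contact budget removes. In both cases, program (1) attains the optimal leading constant. The lower bounds here use targets other than $1/2$, and we do not bound their number of features. The proof is in Appendix A.4.

## 7 Conclusion

The non-adaptive strategy of Do et al. can work from $k$-way marginals. For $0<r\le g\le1/2$, we determined the resulting worst-case bias up to constants. Two questions remain: the effect of sampling error in the tables, and the optimal bias when there are fewer features than Theorem 2 uses.

## A Proofs

We write $T_n$ for the Chebyshev polynomial of degree $n$, and $\|\omega\|=\sum_z|\omega(z)|$. A signed measure *annihilates degree $k$* if every polynomial of degree at most $k$ has integral zero against it.

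### A.1 Proofs of Section 4

**Proof of Lemma 2.** Put $r=\kappa g$ and suppose that (1) has value less than $r$. The vectors
$$\Big(\mathbb E[\pi]-r,\ \big(\mathbb E[\pi(\rho_y+\epsilon-y)]\big)_y\Big),\qquad\pi\in\Pi_k,$$
form a compact convex set disjoint from the nonnegative orthant. Hence there are $t\ge0$ and $w_y\ge0$ such that
$$t(\mathbb E[\pi]-r)+\sum_yw_y\,\mathbb E[\pi(\rho_y+\epsilon-y)]<0\qquad\text{for all }\pi\in\Pi_k.$$
Taking $\pi=1$ shows that $w\ne0$, so we may assume $\sum_yw_y=1$. Set
$$c=t+\epsilon+\sum_yw_y\rho_y>0,\qquad u(x)=c-\sum_yw_y\,y(x)\in[c-1,c].$$
Then $\mathbb E[\pi u]<rt$ for all $\pi\in\Pi_k$.

The policy $\pi_0=(g/g^*)\pi^*$ has rate $g$ and zero bias, so $\mathbb E[\pi_0u]=g(t+\epsilon)$. If $c\ge1$, then $u\ge0$ and $\mathbb E[u]\ge g(t+\epsilon)\ge rt$, a contradiction for $\pi=1$.

If $c<1$, take $\pi=q(u)$. It belongs to $\Pi_k$, since $u$ is a sum of functions of one feature. By (2),
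$$\mathbb E[\pi u]\ge\kappa\,\mathbb E[(u-\alpha)_+]-b\ge\kappa\,\mathbb E[\pi_0(u-\alpha)]-b=r(t+\epsilon-\alpha)-b=rt,$$
again a contradiction. ∎

**Lemma 4.** *For odd $m$, there is an odd polynomial $P_m$ of degree $2m-1$ with $\frac{mu}{3+mu}\le P_m(u)\le1$ on $[0,1]$.*

*Proof.* The even polynomial $J_m(v)=(T_m(v)/v)^2$ equals $\sin^2(m\arcsin v)/v^2$ on $[-1,1]$. Hence
$$J_m(0)=m^2,\qquad0\le J_m(v)\le\min\{m^2,v^{-2}\}\quad\text{on }[-1,1].\tag{5}$$
For $0<v\le1/m$ we have $mv\le m\arcsin v\le\pi/2$, so $J_m(v)\ge\sin^2(mv)/v^2\ge\frac23m^2$. Therefore
$$\int_0^uJ_m\ge\tfrac23m\min\{mu,1\},\qquad\int_u^1J_m\le\min\{2m,1/u\}.$$
The first integral is at least $mu/3$ times the second. Take $P_m(u)=\int_0^uJ_m\big/\int_0^1J_m$. ∎

**Lemma 5.** *For $0<h\le1$ and an integer $L\ge1$, there is a polynomial $H:[-1,1]\to[0,1]$ of degree less than $104L/h$ such that*
$$|H(u)-\mathbf 1\{u>h\}|\le2^{-L}\frac h{|u-h|}\qquad\text{whenever }|u|\le1,\ |u-h|\ge h.$$

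*Proof.* Let $m\le26/h$ be the least odd integer with $m\ge24/h$. Put $v=u-h$ and $s=(1+P_m(v/2))/2\in[0,1]$. Lemma 4 gives $|s-\mathbf 1\{v>0\}|\le3/(m|v|)\le h/(8|v|)$.

Let $H(u)=\mathbb P[\operatorname{Bin}(2L-1,s)\ge L]$, a polynomial of degree at most $(2L-1)(2m-1)$. A union bound over sets of $L$ trials bounds its error by $4^L(h/(8|v|))^L$. This is at most $2^{-L}h/|v|$ when $|v|\ge h$. ∎

**Proof of Proposition 1.** Let $L=\lceil\log_2(2/g)\rceil$ and $h=104L/k$. We show that $\epsilon=3h$ suffices. If $h>1$, then $\pi=1$ is feasible. Otherwise, take $q=H$ from Lemma 5.

For $u<0$ we have $|u|H(u)\le2^{-L}h\le gh$. For $u\ge2h$ we have $u(1-H(u))\le h$. For $0\le u\le2h$ we have $uH(u)\ge0$. Thus (2) holds with $\kappa=1$, $\alpha=2h$ and $b=gh$, and Lemma 2 applies. ∎

For lower rates we use the polynomial
$$F_n(v)=\frac{T_n(1+2v)-1}{v}$$
of degree $n-1$. On $[-1,0)$ it satisfies $0\le F_n(v)\le\min\{2/|v|,2n^2\}$, because $|T_n|\le1$ and $|T_n'|\le n^2$ on $[-1,1]$. On $[0,1]$ it is nondecreasing, by convexity of $T_n$ on $[1,\infty)$, and $F_n(0)=2n^2$. Consequently,
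$$0\le F_n(v)\le F_n(1)\le6^n\qquad\text{on }[-1,1].\tag{6}$$

**Proof of Theorem 1.** Put $L=\log(1/g)$ and $M=\min\{k,\log(1/r)\}$, and let $C_0$ be a large absolute constant. Tolerance $1$ always suffices. If $M\le C_0L$, then Proposition 1 gives tolerance $O(L/k)=O(L^2/(kM))$.

Assume $M>C_0L$. Let $n=\lfloor M/20\rfloor\ge M/40$, and let $m$ be the largest odd integer with $2mn\le k$. Then $m\ge k/(3n)$. Define
$$q(u)=\frac{(1+P_m(u))\,F_n(P_m(u))}{2F_n(1)}.$$
Its degree is less than $k$, and $0\le q\le1$ on $[-1,1]$ by (6).

Let $v_0=\sinh^2(\operatorname{arsinh}(g^{-1/2})/n)$. The identity $T_n(\cosh s)=\cosh(ns)$ gives $v_0F_n(v_0)=2/g$. Since $\operatorname{arsinh}(g^{-1/2})\le2L$ and $C_0$ is large, we have $v_0\le1/2$ and $v_0=O(L^2/n^2)$. Set
$$\alpha=\frac{6v_0}m,\qquad\kappa=\frac{F_n(v_0)}{2F_n(1)},\qquad b=\frac3{mF_n(1)}.$$
For $\alpha\le u\le1$, Lemma 4 gives $P_m(u)\ge v_0$, so $q(u)\ge\kappa$. For $-1\le u<0$, it gives
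$$|u|\,q(u)\le\frac{|u|\,(1-|P_m(u)|)}{|P_m(u)|\,F_n(1)}\le b.$$
Hence (2) holds. Lemma 2 applies with tolerance
$$\alpha+\frac b{\kappa g}=\frac{9v_0}m=O\Big(\frac{L^2}{kM}\Big),$$
and gives rate at least $\kappa g\ge6^{-n}e^{-L}\ge e^{-M}\ge r$. ∎

### A.2 Proofs of Lemma 3 and Theorem 2

**Proof of Lemma 3.** Let $U_z$ be uniform on the vectors with $dz$ ones, and let $\bar p=Z^{-1}\sum_z\mu(z)U_z$. The ratio $p_i/\bar p$ equals $\phi(z)/z$ if $x^i=1$, and $(1-\phi(z))/(1-z)$ otherwise. Equivalently,
$$p_i(x)=\bar p(x)\left(1+\frac{(\phi(z)-z)(x^i-z)}{z(1-z)}\right).\tag{7}$$

*Part 1.* In each of the three cases defining $\mu$, we have $\mu(z)(\phi(z)-z)=(c-z)\omega(z)$. For a monomial $x^S=\prod_{j\in S}x^j$ with $|S|\le k$, equation (7) therefore gives
$$\mathbb E_{p_i}[x^S]-\mathbb E_{\bar p}[x^S]=\frac1Z\sum_z(c-z)\,\omega(z)\,\frac{\operatorname{Cov}_{U_z}(x^S,x^i)}{z(1-z)}.$$
Since $\mathbb E_{U_z}[x^S]=\binom{dz}{|S|}/\binom d{|S|}$, the covariance is a polynomial in $z$ of degree at most $k+1$. It vanishes at $0$ and $1$. The quotient thus has degree less than $k$, and the sum is zero by (3). These monomials determine the $k$-way marginals.

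*Part 2.* We have $\frac1d\sum_ip_i(x)=\bar p(x)$ and $\frac1d\sum_ip_i(x)x^i=\bar p(x)\phi(z)$. The average in the statement therefore equals $\mathbb E_{\bar p}[\pi(\phi-c)]$. This is at least $-c\,\mathbb P_{\bar p}[\phi=0]=-N/Z$.

*Part 3.* If $z\le c$ and $\omega(z)>0$, then $p_i\ge\frac{1-c}{1-z}\bar p$ on the support of $U_z$. Thus $Z^{-1}\sum_z\nu(z)U_z\le p_i$. The policy that accepts exactly this part of $p_i$ has zero bias and rate greater than $g$.

To obtain instances with full support, let $p_i^\eta=(1-\eta)p_i+\eta U$, where $U$ is uniform on $\{0,1\}^d$. For small $\eta>0$, these distributions still have $g^*\ge g$ and identical $k$-way marginals. Every policy satisfies
$$\frac1d\sum_i\mathbb E_{p_i^\eta}[\pi(x^i-c)]\ge-\frac NZ-\eta.\tag{8}$$
A $k$-way rule returns the same policy on all of them. If its rate is always at least $r$ and its bias at most $\epsilon<c-\theta$, then the left side of (8) is at most $-r(c-\theta-\epsilon)$. Letting $\eta\to0$ proves (4). ∎

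We build $\omega$ from Lagrange interpolation.

**Lemma 6.** *Let $A>0$ and $0<v_0<\dots<v_k$, with $v_j/(A^2+j^2)$ nondecreasing in $j$. Let $\ell_j$ be the coefficients such that $Q(0)=\sum_j\ell_jQ(v_j)$ whenever $\deg Q\le k$. Then $\sum_j|\ell_j|\le\cosh(\pi A)$.*

*Proof.* We have $|\ell_j|=\prod_{i\ne j}|1-v_j/v_i|^{-1}$. Replacing every $v_j$ by $A^2+j^2$ moves each ratio towards $1$ without crossing it, so
$$|\ell_j|\le\prod_{i\ne j}\frac{A^2+i^2}{|i^2-j^2|}.$$
Let $\Gamma=\prod_{i\ge1}(1+A^2/i^2)=\sinh(\pi A)/(\pi A)$. Then $|\ell_0|\le\Gamma$. For $j\ge1$, the product of the denominators is $(k-j)!(k+j)!/2\ge(k!)^2/2$, so $|\ell_j|\le2\Gamma A^2/(A^2+j^2)$. Conclude with $\sum_{j\in\mathbb Z}A^2/(A^2+j^2)=\pi A\coth(\pi A)$. ∎

**Lemma 7.** *Let $0<r\le g\le1/2$, $L=\min\{k,\lfloor\log_2(1/g)\rfloor\}$ and $M=\min\{k,\log(1/r)\}$. There are an integer $R$ with $L^2\le R=O(kM)$ and a signed measure $\omega$ on the integers of $[-R,R]$ such that:*

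1. *$\omega$ annihilates degree $k$;*
2. *$\omega(0)=1$, and $\omega$ vanishes on $(0,L^2)$;*
3. *$\|\omega\|\le4/(3g)$;*
4. *$\sum_{s<0}(L^2-s)|\omega(s)|\le r/4$.*

*Proof.* We apply Lemma 6 with $A=L/5$. As $\pi/5<\log2$ and $L\ge1$,
$$1+\cosh(\pi A)\le\tfrac98\,2^L\le\tfrac9{8g}.\tag{9}$$
Let $h$ be the least positive even integer with $2^h\ge18000h^2/r^2$. Then $h=\Theta(\log(1/r))$ and $h\ge\max\{4,L\}$.

*Case $k<10h$.* Take $v_j=L^2+25j^2$ for $0\le j\le k$, and $\omega=\delta_0-\sum_j\ell_j\delta_{v_j}$. There are no atoms at negative integers. All four properties hold with $R=26k^2=O(kM)$.

*Case $k\ge10h$.* We shorten the support by spacing the distant nodes evenly. Let $n=30h\le3k$, and define
$$s(t)=\begin{cases}L^2+t^2&\text{if }0\le t\le n,\\ L^2+n^2+3n(t-n)&\text{if }t\ge n,\end{cases}\qquad v(s)=s(s+2n^2).$$
The ratio $v(s(t))/(L^2+t^2)$ is nondecreasing. Indeed, for $t\le n$ it equals $s(t)+2n^2$. For $t>n$ we have $s(t)+n^2\le3nt$, so
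$$\frac{\mathrm d}{\mathrm dt}\log v(s(t))=\frac{3n}s+\frac{3n}{s+2n^2}\ge\frac{6n}{s+n^2}\ge\frac2t\ge\frac{\mathrm d}{\mathrm dt}\log(L^2+t^2).$$
Thus Lemma 6 applies to $v_j=v(s_j)$, where $s_j=s(5j)$ for $0\le j\le k$.

Let $\omega_1=\delta_0-\sum_j\ell_j\delta_{s_j}$, and let $\omega_2$ be the sum of $\omega_1$ and its image under $s\mapsto-2n^2-s$. If $\deg Q\le2k$, then $Q(s)+Q(-2n^2-s)$ is a polynomial of degree at most $k$ in $v(s)$. Hence $\omega_2$ annihilates degree $2k$. Since $s(t)\le n^2+3nt$, its support lies in $[-R,R]$ for
$$R=3n^2+15nk=O(kM).$$

It remains to damp the reflected atoms. Let $m$ be the largest odd integer with $h(m-1)\le k$. Then $m\ge0.9k/h$, so $m\ge9$ and $mn\ge27k$. These inequalities give $R\le mn^2$. The polynomial
$$W(s)=\big(J_m(s/R)/m^2\big)^{h/2}$$
has degree at most $k$. By (5), $W(0)=1$ and $0\le W(s)\le\min\{1,(n^2/|s|)^h\}$ on $[-R,R]$.

Set $\omega=W\omega_2$. Properties 1 and 2 follow at once. The reflected atoms lie at $s\le-2n^2$, so (9) gives $\|\omega\|\le\frac9{8g}(1+2^{-h})\le\frac4{3g}$. At these atoms we also have $(L^2-s)W(s)\le2|s|(n^2/|s|)^h\le4n^22^{-h}$. The sum in property 4 is therefore at most
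$$4n^22^{-h}\cdot\frac9{8g}\le\frac{4500\,h^22^{-h}}r\le\frac r4.\qquad∎$$

**Proof of Theorem 2.** Take $\omega$ from Lemma 7, put $d=20R$, and move each atom $s$ to $z=\frac12+\frac sd$. Set $\gamma=L^2/d$ and $c=\frac12+\gamma$. Then (3) holds, and both $c$ and all the atoms lie in $[0.45,0.55]$.

Where $\omega(z)<0$, we have $\mu(z)\le|\omega(z)|/4$. Since $\omega_+$ and $\omega_-$ have equal mass,
$$1\le Z\le\tfrac58\|\omega\|\le\tfrac5{6g}.$$
The measure $\nu=2(1-c)\delta_{1/2}$ has mass at least $0.9>gZ$ and barycentre $1/2$. Properties 2 and 4 of Lemma 7 give
$$N\le\frac{11}9\cdot\frac r{4d}\le\frac{r\gamma}3.$$
Lemma 3 now yields $B_k(g,r)\ge2\gamma/3=\Omega(L^2/(kM))$. If $L=k$, then $L^2/(kM)\ge1$. Otherwise $L\ge\frac12\log(1/g)$. In both cases $\gamma=\Omega(\Phi_k(g,r))$. ∎

### A.3 Proof of Theorem 3

Keep the measure on $(0,1)$ and the values $c,\gamma$ from the preceding proof. Let $T=\lceil8K/(r\gamma)\rceil$, and now let $d$ be the least multiple of $20R$ with $\sqrt d\ge96T^2/\gamma$. The atoms still lie on the grid. As $1/\gamma\le20R=O(k^2)$, we have $d=(kK/r)^{O(1)}$.

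Use the instances $p_i^\eta$ with a small $\eta\le r\gamma/6$, and let $\bar p^\eta$ be their average. Write $f_i(\pi)=\mathbb E_{p_i^\eta}[\pi(x^i-c)]$. By (8), every policy satisfies
$$\frac1d\sum_if_i(\pi)\ge-\frac{r\gamma}2.\tag{10}$$

**Decisions reveal little about $i$.** The covariance matrix of $U_z$ has norm $z(1-z)d/(d-1)\le1$. Hence $\mathbb E_{U_z}|\sum_i\sigma_i(x^i-z)|\le\sqrt d$ for all signs $\sigma_i$. Also $|\phi(z)-z|/(z(1-z))\le3$ on the support. Using (7), with $\sigma_i$ the sign of the $i$-th difference below, we get
$$\frac1d\sum_i\big|\mathbb E_{p_i^\eta}[\pi]-\mathbb E_{\bar p^\eta}[\pi]\big|\le\frac3{\sqrt d}\qquad\text{for every policy }\pi.$$

Let $\pi_t$ be the policy of the strategy at step $t$, with $\pi_t=0$ after $\tau$. Let $\mathbb P_i$ and $\bar{\mathbb P}$ be the laws of the seed and $a_1,\dots,a_T$ under $p_i^\eta$ and $\bar p^\eta$. Couple the two runs until their first different decision. Until then they use the same policies, so
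$$\frac1d\sum_i\operatorname{TV}(\mathbb P_i,\bar{\mathbb P})\le\sum_{t\le T}\bar{\mathbb E}\Big[\frac1d\sum_i\big|\mathbb E_{p_i^\eta}[\pi_t]-\mathbb E_{\bar p^\eta}[\pi_t]\big|\Big]\le\frac{3T}{\sqrt d}.\tag{11}$$

**The hidden feature stays over-represented.** The variable
$$V_i=\sum_{t\le\min\{\tau,T\}}\big(f_i(\pi_t)+r\gamma/2\big)$$
depends only on the seed and the decisions. We have $|V_i|\le2T$, and $\sum_iV_i\ge0$ by (10). By (11), some $i$ satisfies $\mathbb E_i[V_i]\ge-12T^2/\sqrt d$. Since $\mathbb E_i[\tau]\le K/r$ and $x_t$ is independent of the past,
$$\mathbb E_i\sum_{t\le T}a_t(x_t^i-c)\ge-\frac{K\gamma}2-\frac{12T^2}{\sqrt d}.$$
This sum differs from $K(\lambda^i_1(C_\tau)-c)$ by at most $K\mathbf 1\{\tau>T\}$. By Markov's inequality, $\tau>T$ has probability at most $K/(rT)$. Therefore
$$\mathbb E_i\big[\lambda^i_1(C_\tau)-\tfrac12\big]\ge\gamma-\frac\gamma2-\frac{12T^2}{K\sqrt d}-\frac K{rT}\ge\frac\gamma4.\qquad∎$$

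### A.4 Proof of Theorem 4

We start with two observations.

**Real atoms.** Inequality (4) remains valid for any finitely supported $\omega$ on $(0,1)$ that satisfies (3) and is not concentrated at $c$. Such a measure has more than $k$ atoms other than $c$, because Vandermonde matrices are invertible. Move $c$ and the atoms to nearby rationals, keeping any atom at $c$ at the new $c$. Restore (3) by solving for $k$ of the other masses. These masses vary continuously, so their signs are preserved. After $\nu$ is moved in the same way and scaled by a factor tending to $1$, Lemma 3 applies with a common denominator $d$. Now pass to the limit.

**Localisation.** Take $H$ from Lemma 5 with $h=k^{-3/4}/2$ and $L=\lceil3\log_2k\rceil$. Define
$$\chi_+(u)=H(u),\qquad\chi_-(u)=(1-H(u))H(-u),\qquad\chi_0(u)=(1-H(u))(1-H(-u)).$$
These polynomials have degree $o(k)$, are nonnegative on $[-1,1]$, and sum to $1$. The polynomial $\chi_0$ is even. On $[-1,1]$,
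$$\chi_+\le k^{-3}\ \text{ for }u\le0,\qquad\chi_-\le k^{-3}\ \text{ for }u\ge0,\qquad\chi_0\le k^{-3}\ \text{ for }|u|\ge k^{-3/4}.\tag{12}$$

**Lemma 8.** *For even $m\ge2$, there is an odd polynomial $S_m$ of degree less than $m$ with $0\le S_m(x)\le1$ and $x(1-S_m(x))\le2E_m$ on $[0,1]$.*

*Proof.* Let $m=2n$, let $G$ be the best approximation to $|x|$, and put $e(x)=G(x)-x$. The polynomial $G$ is even, and $G(\sqrt v)$ is the best degree-$n$ approximation to $\sqrt v$ on $[0,1]$. By Chebyshev's alternation theorem, $e$ takes the values $\pm E_m$ alternately at points $0\le x_0<\dots<x_{n+1}\le1$.

Thus $e'$ vanishes at $x_1,\dots,x_n$, while $e'(0)=-1$. The nonzero even polynomial $e''$ has at most $n-1$ positive zeros. By Rolle's theorem they all lie in $(x_1,x_n)$. So $e'$ increases strictly from $-1$ to $0$ on $[0,x_1]$. It follows that $x_0=0$, $G(0)=E_m$ and $e(x_1)=-E_m$, and that $G$ is nondecreasing on $[0,x_1]$.

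Set $S_m(x)=(G(x)-E_m)/x$. Then $x-2E_m\le xS_m(x)\le x$ on $[0,1]$, and $S_m\ge0$ on $[0,x_1]$. In particular $x_1-2E_m=x_1S_m(x_1)\ge0$, so $S_m\ge0$ on $[x_1,1]$ too. ∎

**Part (a), upper bound.** Fix $\eta\in(0,1/4)$ and an integer $n\ge\pi/\eta$. For $c\in(0,1)$, the numbers $\xi$ such that $\xi+2(1-\eta)[c-1,c]\subseteq[-1,1]$ form a subinterval of $[-1,1]$ of length $2\eta$. This interval contains a zero $\xi$ of $T_n$, where $|T_n'(\xi)|\ge n$. With the appropriate sign,
$$\psi(u)=\pm T_n\big(\xi+2(1-\eta)u\big)$$
satisfies $|\psi|\le1$ on $[c-1,c]$, $\psi(0)=0$ and $\psi'(0)\ge2(1-\eta)n$. Only finitely many $\psi$ arise. So for large $k$, uniformly in $c$, we have $\psi(u)/u\ge2(1-2\eta)n$ whenever $0<|u|\le k^{-3/4}$.

Choose an even $m$ with $mn=k-o(k)$ such that
$$q=\chi_++\chi_0\,\frac{1+S_m(\psi)}2$$
has degree less than $k$. Then $0\le q\le1$ on $[c-1,c]$. Lemma 8 and (12) give
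$$u_+-uq(u)=|u|\,\big|q(u)-\mathbf 1\{u>0\}\big|\le\frac{E_m}{2(1-2\eta)n}+2k^{-3}=:b.$$
Lemma 2 with $\kappa=1$, $\alpha=0$ and $g=1/2$ yields
$$B_k(\tfrac12,\tfrac12)\le2b=\frac{\beta+o(1)}{(1-2\eta)k}.$$
Let $\eta\to0$.

**Part (a), lower bound.** We use Lemma 1 of Cai and Low [2011]: for even $m$, there are two symmetric probability measures on $[-1,1]$ whose difference $\omega^0$ annihilates degree $m$ and satisfies $\int|x|\,d\omega^0=2E_m$. By Carathéodory's theorem and symmetrisation, both can be taken finitely supported.

Choose an even $m=k+o(k)$ that exceeds $k$ by more than the degrees of $\chi_0$ and $\chi_\pm$. Then $\omega=\chi_0\omega^0$ is symmetric, annihilates degree $k$, and has $\|\omega\|\le2$. By (12), the function $|x|(1-\chi_0)$ is within $2k^{-3}$ of the polynomial $x(\chi_+-\chi_-)$, whose integral against $\omega^0$ is zero. Using (12) again for the last two estimates, we obtain
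$$\int|x|\,d\omega=\frac{2\beta+o(1)}k,\qquad\int|x|\,d|\omega|=O(k^{-3/4}),\qquad\int x^2\,d|\omega|=O(k^{-3/2}).\tag{13}$$
Since $\int|x|\,d\omega\le E_k\|\omega\|$, we have $\|\omega\|\to2$. We may thus rescale $\omega_+$ and $\omega_-$ to have mass $1$, keeping (13). Write $I_\pm=\int|x|\,d\omega_\pm$ and $w=\omega_+(0)$.

Fix $s\in(0,1)$; the constants below may depend on $s$. Move each atom $x$ to $z=(1+sx)/2$, and let $c=1/2$. Replace the mass at $c$ by $w+\zeta$, where $\zeta=k^{-2/3}$. This does not affect (3). Let $\nu=\frac{1-c}{1-z}\omega_+$ on $\{z<c\}$, and let $\nu(c)=w/2+\zeta$. Symmetry and (13) give
$$Z=1+\zeta+O(k^{-3/4}),\qquad\|\nu\|=\tfrac12+\zeta+O(k^{-3/4}),$$
$$\int(c-z)\,d\nu=\frac s4I_++O(k^{-3/2}),\qquad N=\frac s4I_-+O(k^{-3/2}).$$
In particular $\|\nu\|>Z/2$ for large $k$. As $\zeta I_\pm=o(1/k)$, inequality (4) gives
$$B_k(\tfrac12,\tfrac12)\ge\frac s2(I_+-I_-)-o(1/k)=\frac{s\beta-o(1)}k.$$
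Let $s\to1$.

**Part (b), upper bound.** Let $A=\operatorname{arcosh}(g^{-1/2})$, $\epsilon=\sinh^2(A/k)$ and $f(u)=T_k(1+2u)+1$. Then $f(\epsilon)=2/g$, and $f\ge0$ on $[-1,1]$. To the right of its largest zero, $f$ is increasing and convex. Its tangent at $\epsilon$ lies below it there, and is negative further left. Hence
$$f(u)\ge f'(\epsilon)(u-\alpha)_+\quad\text{on }[-1,1],\qquad\text{where }\alpha=\epsilon-\frac2{g f'(\epsilon)}.$$
By (6), the polynomial $q=F_k/F_k(1)$ satisfies (2) with this $\alpha$, with $\kappa=f'(\epsilon)/F_k(1)$, and with $b=2/F_k(1)$. For large $k$ we have $\kappa\le1$, since $f'(\epsilon)=O(k^2)$ and $F_k(1)$ grows exponentially. Lemma 2 gives
$$B_k(g,\kappa g)\le\alpha+\frac b{\kappa g}=\epsilon=\frac{A^2+o(1)}{k^2}.$$

**Part (b), lower bound.** Fix $0<A'<A$ and $\theta\in(0,1/2)$. Put $\gamma=(1-2\theta)\tanh^2(A'/k)$ and $c=\theta+\gamma$. Let $c=z_0<\dots<z_k=1-\theta$ be the extremal points of $T_k$ rescaled to $[c,1-\theta]$. Let $\ell_j$ be their Lagrange coefficients at $\theta$. Then $\omega=\delta_\theta-\sum_j\ell_j\delta_{z_j}$ annihilates degree $k$, and $N=0$.

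The coefficients $\ell_j$ alternate in sign. Interpolating the rescaled Chebyshev polynomial therefore gives
$$\sum_j|\ell_j|=T_k\Big(1+\frac{2\gamma}{1-2\theta-\gamma}\Big)=\cosh(2A'),$$
so $\omega_+$ has mass $\cosh^2A'<1/g$.

By the barycentric formula [Berrut and Trefethen, 2004], $\ell_j$ is proportional to $(-1)^j/(z_j-\theta)$, with the two end terms halved. Hence $|\ell_j|(z_j-\theta)\le2|\ell_0|\gamma$, and $\sum_j|\ell_j|(z_j-c)=O(k\gamma)=O(1/k)$. As $1-z_j\ge\theta$, it follows that $Z=\cosh^2A'+O(1/k)$.

The measure $\nu=\frac{1-c}{1-\theta}\delta_\theta$ has mass $1-o(1)$, which exceeds $gZ$ for large $k$. By (4), simultaneously for all $0<r\le g$,
$$B_k(g,r)\ge\gamma=\frac{(1-2\theta)A'^2-o(1)}{k^2}.$$
Letting $\theta\to0$ and $A'\to A$ completes the proof. ∎
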